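# How Flat Is the Landscape of Matrix Factorization Between Its Critical Values?

Claude

*Autonomous unpublished manuscript*

## Abstract

The strict saddles of $J(W,S)=\frac12\|X-WS\|_F^2$ are known to have uniformly negative curvature on the balanced invariant manifold $\mathcal M_0$ of gradient flow. We ask how small the gradient can be at a prescribed value of $J$, when the factorization dimension $k$ is at most the rank of $X$. On $\mathcal M_0$ we give the exact answer for every excess loss up to $\frac12(\sigma_k^2-\sigma_{\min}^2)$. The least squared gradient norm is the lower envelope of explicit parabolas joining critical values. For arbitrary imbalance we prove a Polyak–Łojasiewicz inequality on the region $\|X-WS\|_2<\sigma_k$. Its constant is the best possible in terms of $\sigma_k$, the imbalance, and a bound on the spectral norm of the residual. From every point of this region, the loss converges linearly to its minimum under gradient flow and under small-step gradient descent.

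## 1 Introduction

Matrix factorization (MF) seeks $W\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{k\times n}$ whose product approximates a given matrix $X$. It underlies principal component analysis and is the simplest model of a network with a hidden layer. Its objective $J$ is non-convex, and the speed of a gradient method depends on how flat $J$ can become.

Baldi and Hornik [1989] showed that each critical point is a global minimum or a saddle. Valavi, Liu and Ramadge [2020a,b] organized these points into orbits and examined the manifolds $\mathcal M_C=\{W^TW-SS^T=C\}$, which gradient flow preserves [Arora et al., 2018, Du et al., 2018]. On $\mathcal M_0$ they bounded the least Hessian eigenvalue at all strict saddles using gaps between singular values of $X$. They expected these gaps to control escape times. Their bound concerns only critical points, so it leaves open how flat $J$ can be elsewhere.

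Several lines of work bound the gradient away from critical points. Ge et al. [2017], Li et al. [2019] and Zhu et al. [2021] prove robust strict saddle properties for targets of rank exactly $k$, with a balancing regularizer in the asymmetric case. For such targets, unregularized gradient descent converges from near a balanced solution [Ma et al., 2021] and from a small random initialization [Ye and Du, 2021]. Explicit rates in terms of a margin or the imbalance are known when $k\ge\min\{m,n\}$ [Arora et al., 2019, Min et al., 2021, Zhang and Peyré, 2026]. For $k<\operatorname{rank}(X)$, Josz and Ouyang [2026] prove that the Kurdyka–Łojasiewicz exponent at a global minimum is $1/2$, and Elhishi et al. [2026] study deep factorizations. An exponent specifies neither the constant in the inequality nor the region where it holds.

Sharp results are available for the Rayleigh quotient. The inequality of Temple [1928] bounds its gradient in terms of its value, and the gradient norm on a level set is minimized in a two-dimensional invariant subspace [Knyazev and Neymeyr, 2009]. Gradient dominance for the block Rayleigh quotient is studied by Alimisis and Vandereycken [2022] and Wang et al. [2026]. In general, the flattest points of the level sets form the *talweg* of a function [Bolte et al., 2010, Bégout et al., 2026].

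This paper studies the talweg of $J$ on $\mathcal M_C$ for $k\le\operatorname{rank}(X)$. To illustrate, let $k<\min\{m,n\}$ and $\sigma_k>\sigma_{k+1}$, where $\sigma_i$ are the singular values of $X$. Let $J^*$ be the minimum value and $J^\dagger$ the lowest saddle value. For $J^*\le\ell\le J^\dagger$ we show that

$$\min_{\mathcal M_0\cap\{J=\ell\}}\|\nabla J\|_F^2=\frac{4(\ell-J^*)(J^\dagger-\ell)}{\sigma_k+\sigma_{k+1}}.$$

If instead $\|C\|_2\le c$ and $\|X-WS\|_2<\sigma_k$, we show that

$$\|\nabla J\|_F^2\ge\Big(\sqrt{c^2+4\sigma_k^2}-\sqrt{c^2+4\|X-WS\|_2^2}\Big)(J-J^*).$$

Neither coefficient involves $\sigma_1/\sigma_k$ or the dimensions. Expressions of the form $\sqrt{c^2+4\sigma^2}$ appear in Tarmoun et al. [2021] for spectral initializations and scalar $C$, and in Min et al. [2021] for wide factorizations. Here $C$ and the alignment of the factors are arbitrary, and $X$ need not have rank $k$.

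Our contributions are: (1) the exact least gradient norm on $\mathcal M_0$ at every level up to $J^*+\frac12(\sigma_k^2-\sigma_{\min}^2)$, a range that can contain many saddle values; (2) the second inequality above, which determines the least squared gradient norm on every $\mathcal M_C$ within a factor of two below $J^\dagger$; and (3) the resulting bounds for gradient flow and gradient descent in these regions.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\preceq$ for the semidefinite order. A scalar in a matrix expression stands for that multiple of the identity. The symmetric dilation of a matrix $R$ is

$$\hat R=\begin{bmatrix}0&R\\R^T&0\end{bmatrix}.$$

Its nonzero eigenvalues are the nonzero singular values of $R$ and their negatives.

### 2.1 Matrix Factorization and Its Level Sets

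Let $X\in\mathbb R^{m\times n}$ have rank $r$, and let $d=\min\{m,n\}$. Fix an SVD $X=\sum_{i=1}^d\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_d=\sigma_{\min}\ge0$, and set $\sigma_{d+1}=0$. **Throughout, $1\le k\le r$.** We use

$$R=X-WS,\qquad J=\tfrac12\|R\|_F^2,\qquad Z=\begin{bmatrix}W\\S^T\end{bmatrix}.$$

Then

$$\nabla J=-(RS^T,\,W^TR),\qquad \|\nabla J\|_F=\|\hat RZ\|_F. \tag{1}$$

The residual $R$ is constant on the orbit $\{(WA,A^{-1}S):A\in\mathrm{GL}_k\}$. The gradient norm is unchanged when $A$ is orthogonal.

For a $k$-element set $\mathcal I\subseteq[1:d]$, the number $J_{\mathcal I}=\frac12\sum_{i\notin\mathcal I}\sigma_i^2$ is a critical value. The minimum is $J^*=J_{[1:k]}$. Set

$$J^\dagger=J^*+\tfrac12(\sigma_k^2-\sigma_{k+1}^2),\qquad \bar J=J^*+\tfrac12(\sigma_k^2-\sigma_d^2).$$

When $r<d$, $\bar J$ is the least loss attainable with rank $k-1$. Weyl's inequality $\sigma_j(R)\ge\sigma_{j+k}$, applied for $j\ge2$, gives

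$$\|R\|_2^2\le\sigma_{k+1}^2+2(J-J^*). \tag{2}$$

For symmetric $C\in\mathbb R^{k\times k}$, let $\mathcal M_C=\{(W,S):W^TW-SS^T=C\}$. On this set $\|WS\|_F^2=\operatorname{tr}\big(W^TW(W^TW-C)\big)$, so the sublevel sets of $J$ in $\mathcal M_C$ are compact. Hence gradient flow $(\dot W,\dot S)=-\nabla J$, which preserves $\mathcal M_C$, exists for all $t\ge0$. Our object of study is

$$g_C(\ell)=\min\{\|\nabla J(W,S)\|_F^2:(W,S)\in\mathcal M_C,\ J(W,S)=\ell\}. \tag{3}$$

This is the slowest rate at which gradient flow on $\mathcal M_C$ can decrease the loss at level $\ell$.

## 3 Landscape Analysis

We first construct curves in $\mathcal M_0$ that join critical points, and show that they contain flattest points at every level in $[J^*,\bar J]$. We then select a reference point on each orbit and use it to treat general $C$.

### 3.1 Exchanges and Their Parabolas

An *exchange* is a pair of $k$-element sets $\mathcal I$ and $\mathcal I'=(\mathcal I\setminus\{p\})\cup\{q\}$, where $p\in\mathcal I$, $q\notin\mathcal I$ and $\sigma_p>\sigma_q$. It *covers* $\ell$ if $J_{\mathcal I}\le\ell\le J_{\mathcal I'}$. Its parabola is

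$$\pi_{\mathcal I,\mathcal I'}(\ell)=\frac{4(\ell-J_{\mathcal I})(J_{\mathcal I'}-\ell)}{\sigma_p+\sigma_q}. \tag{4}$$

A second parameterization will be useful. For $a>b\ge0$ define the concave function

$$\psi_{a,b}(f)=\frac{(a^2-f)(f-b^2)}{a+b}.$$

Then $\pi_{\mathcal I,\mathcal I'}(\ell)=\psi_{\sigma_p,\sigma_q}(f)$ for $f=\sigma_p^2-2(\ell-J_{\mathcal I})$. Moreover,

$$f=(a+b)\tau-ab\quad\Longrightarrow\quad\psi_{a,b}(f)=(a+b)(a-\tau)(\tau-b), \tag{5}$$

and $\tau\in[b,a]$ corresponds to $f\in[b^2,a^2]$.

**Lemma 3.1.** If the exchange $(\mathcal I,\mathcal I')$ covers $\ell$, then some point of $\mathcal M_0$ has $J=\ell$ and $\|\nabla J\|_F^2=\pi_{\mathcal I,\mathcal I'}(\ell)$.

*Proof.* Let $a=\sigma_p$ and $b=\sigma_q$, and define $f$ and $\tau$ as above. Set

$$\alpha=\frac{(\tau-b)(\tau+a)}{2(a-b)},\qquad \beta=\frac{(a-\tau)(\tau+b)}{2(a-b)}.$$

These are nonnegative, with $\alpha+\beta=\tau$ and $2(\alpha a+\beta b)-\tau^2=f$. Let $W$ have the columns $\sqrt{\sigma_i}\,u_i$ for $i\in\mathcal I\setminus\{p\}$, followed by $\sqrt\alpha\,u_p+\sqrt\beta\,u_q$. Form $S^T$ in the same way from the $v_i$. Then $(W,S)\in\mathcal M_0$ and $2J=2J_{\mathcal I}+a^2-f=2\ell$. Only the last column of $\hat RZ$ can be nonzero, and

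$$\|\nabla J\|_F^2=2\alpha(a-\tau)^2+2\beta(\tau-b)^2=(a+b)(a-\tau)(\tau-b).$$

The result follows from (5). ∎

### 3.2 The Manifold $W^TW-SS^T=0$

We use the standard symmetric lifting of a balanced factorization [Fukumizu, 1998, Tu et al., 2016], padded with zeros. Let $T=\operatorname{diag}(\hat X,0)$, where the zero block has order $k+1$. For $L\in\mathbb R^{(m+n+k+1)\times k}$ and $Y=LL^T$, define

$$\mathcal F(L)=2\operatorname{tr}(TY)-\operatorname{tr}(Y^2),\qquad \mathcal G(L)=2\|(T-Y)L\|_F^2 .$$

On $\mathcal M_0$ we have $\hat RZ=(\hat X-\frac12ZZ^T)Z$. So if $L$ is $Z/\sqrt2$ with zero rows appended, then

$$\mathcal F(L)=\|X\|_F^2-2J(W,S),\qquad \mathcal G(L)=\|\nabla J(W,S)\|_F^2. \tag{6}$$

The next lemma splits a flattest point of the lifted problem into $k$ independent blocks. The added zeros supply a perturbation that rules out coupling between them.

**Lemma 3.2.** Let $\varphi>\sum_{i<k}\sigma_i^2$, and let $L$ minimize $\mathcal G$ subject to $\mathcal F=\varphi$. Then there exist $a_j>b_j\ge0$ and $f_j\in[b_j^2,a_j^2]$, $j\in[1:k]$, such that

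$$\sum_jf_j=\varphi,\qquad \mathcal G(L)\ge\sum_j\psi_{a_j,b_j}(f_j).$$

The nonzero numbers among the $a_j$ and $b_j$ are singular values of $X$ with distinct indices.

*Proof.* (i) Write $Y=\sum_{j=1}^k\tau_jy_jy_j^T$ with orthonormal $y_j$ and $\tau_j\ge0$. Set

$$x_j=y_j^TTy_j,\qquad f_j=\tau_j(2x_j-\tau_j),\qquad \mathcal G_j=2\tau_j(\|Ty_j\|^2-f_j).$$

Then $\mathcal F(L)=\sum f_j$ and $\mathcal G(L)=\sum\mathcal G_j$, with $\mathcal G_j=2\tau_j\|(T-\tau_j)y_j\|^2\ge0$.

If $Y'\succeq0$ has rank at most $k-1$ and decreasing eigenvalues $\tau_i'$, the trace inequality for symmetric matrices gives

$$2\operatorname{tr}(TY')-\operatorname{tr}(Y'^2)\le\sum_{i<k}(2\sigma_i\tau_i'-\tau_i'^2)\le\sum_{i<k}\sigma_i^2 .$$

So any $k-1$ of the $f_j$ sum to less than $\varphi$. Hence $f_j>0$ and $\tau_j>0$ for every $j$.

(ii) We have $\nabla\mathcal F(L)=4(T-Y)L$. If this is nonzero, the necessary conditions for a constrained minimum provide $\lambda\in\mathbb R$ such that $\mathcal G+\lambda\mathcal F$ is stationary at $L$ and has nonnegative second derivative in all directions orthogonal to $\nabla\mathcal F(L)$. If it is zero, then $\mathcal G(L)=0$ and the same holds with $\lambda=0$.

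With $D=T-Y$, stationarity reads $(D^2-DY-YD+\lambda D)L=0$. Set

$$K=2Y-T-\lambda/2=(Y-\lambda/2)-D.$$

Completing the square gives $K^2L=(Y-\lambda/2)^2L$. Thus

$$K^2y_j=\tfrac14s_j^2\,y_j,\qquad s_j=2\tau_j-\lambda. \tag{7}$$

(iii) Since $\dim\ker T>k$, there is a unit vector $z$ with $Tz=0$ and $L^Tz=0$. For $w\in\mathbb R^k$, the direction $zw^T$ is orthogonal to $\nabla\mathcal F(L)$. Replacing $L$ by $L+\epsilon zw^T$ adds $\epsilon^2ww^T$ to $L^TL$ and leaves $L^TTL$ and $L^TT^2L$ unchanged. Now

$$\begin{aligned}\mathcal G+\lambda\mathcal F={}&2\operatorname{tr}(L^TT^2L)-4\operatorname{tr}(L^TL\,L^TTL)+2\operatorname{tr}\big((L^TL)^3\big)\\&+2\lambda\operatorname{tr}(L^TTL)-\lambda\operatorname{tr}\big((L^TL)^2\big).\end{aligned}$$

The coefficient of $\epsilon^2$ is $2(Lw)^T(3Y-2T-\lambda)(Lw)$, and it must be nonnegative. Choose $Lw=y_j$ and let $\kappa_j=y_j^TKy_j$. We obtain

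$$2\kappa_j-\tau_j=3\tau_j-2x_j-\lambda\ge0,\qquad \tau_js_j=\tau_j(2\kappa_j-\tau_j)+f_j>0. \tag{8}$$

(iv) The preceding steps hold for any choice of the eigenvectors $y_j$. Within each positive eigenspace of $Y$, choose them to diagonalize the quadratic form of $K$. Let $\mathcal V_j=\operatorname{span}\{y_j,Ky_j\}$. By (7), $\mathcal V_j$ is invariant under $K$.

These spaces are mutually orthogonal. If $\tau_i\ne\tau_j$, then $s_i^2\ne s_j^2$, because $s_i,s_j>0$ by (8). So $\mathcal V_i$ and $\mathcal V_j$ lie in different eigenspaces of $K^2$. If $\tau_i=\tau_j$ and $i\ne j$, then $y_i^Ty_j=y_i^TKy_j=y_i^TK^2y_j=0$.

It follows that $Y$ acts on $\mathcal V_j$ as $\tau_jy_jy_j^T$. Hence $\mathcal V_j$ is also invariant under $T=2Y-K-\lambda/2$.

(v) Fix $j$ and drop the subscript. If $\dim\mathcal V=1$, then $Ty=ay$ with $a=x>0$, and $0<f=2\tau a-\tau^2\le a^2$. Since $2\tau\ge f/a$,

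$$\mathcal G_j=2\tau(a^2-f)\ge\psi_{a,0}(f).$$

In this case take $b=0$.

If $\dim\mathcal V=2$, then $K$ has eigenvalues $\pm s/2$ on $\mathcal V$. In an orthonormal basis beginning with $y$,

$$K|_{\mathcal V}=\begin{bmatrix}\kappa&\omega\\\omega&-\kappa\end{bmatrix},\qquad T|_{\mathcal V}=\begin{bmatrix}2\tau-\lambda/2-\kappa&-\omega\\-\omega&\kappa-\lambda/2\end{bmatrix},$$

where $\omega\ne0$ and $\kappa^2+\omega^2=s^2/4$. The eigenvalues $a>b$ of $T|_{\mathcal V}$ therefore satisfy $a+b=s$ and $ab=\tau(2\kappa-\tau)$. By (8), $b\ge0$ and $f=(a+b)\tau-ab$. The Cayley–Hamilton theorem gives $\|Ty\|^2=sx-ab$, so

$$\mathcal G_j=2\tau s(x-\tau)=s(f-\tau^2)=(a+b)(a-\tau)(\tau-b).$$

Since $\mathcal G_j\ge0$, we have $\tau\in[b,a]$. By (5), $f\in[b^2,a^2]$ and $\mathcal G_j=\psi_{a,b}(f)$.

Finally, the nonzero $a_j,b_j$ are positive eigenvalues of $T$ with mutually orthogonal eigenvectors. This proves the last assertion. ∎

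**Theorem 3.1.** Assume $\sigma_k>\sigma_d$. For every $\ell\in[J^*,\bar J]$,

$$g_0(\ell)=\min\{\pi_{\mathcal I,\mathcal I'}(\ell):(\mathcal I,\mathcal I')\text{ is an exchange covering }\ell\}. \tag{9}$$

*Proof.* The exchange of $k$ for $d$ in $[1:k]$ covers the whole interval, so the set in (9) is nonempty. Lemma 3.1 shows that $g_0(\ell)$ is at most the right side. At $\ell=\bar J$ both sides are zero.

Let $\ell<\bar J$ and $\varphi=\|X\|_F^2-2\ell$. Then

$$\varphi>\sum_{i<k}\sigma_i^2+\sigma_d^2. \tag{10}$$

The set $\{\mathcal F=\varphi\}$ is nonempty. It is compact because $\mathcal F=\|T\|_F^2-\|T-LL^T\|_F^2$. By (6) and Lemma 3.2, $g_0(\ell)\ge\sum_j\psi_{a_j,b_j}(f_j)$.

Keep the $a_j,b_j$ fixed and minimize this concave sum over the polytope

$$\Big\{f\in\mathbb R^k: b_j^2\le f_j\le a_j^2,\ \sum_jf_j=\varphi\Big\}.$$

The minimum is attained at a vertex, where at most one coordinate lies strictly inside its interval. After relabeling, we may therefore assume $f_j\in\{a_j^2,b_j^2\}$ for $j<k$. This gives $g_0(\ell)\ge\psi_{a_k,b_k}(f_k)$.

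By (10), every coordinate satisfies $f_j\ge\varphi-\sum_{i\ne j}a_i^2>\sigma_d^2$. Hence $f_1,\dots,f_{k-1}$ are the numbers $\sigma_i^2$ for $i$ in a $(k-1)$-element set $\mathcal I_0$ that excludes $d$. Also $a_k=\sigma_p>\sigma_d$ with $p\notin\mathcal I_0$.

If $b_k>0$, then $b_k=\sigma_q$ with $q\notin\mathcal I_0\cup\{p\}$. If $b_k=0$, take $q=d$. Since $\psi_{a_k,b}(f_k)$ is nonincreasing in $b\in[0,\sqrt{f_k})$, in both cases $g_0(\ell)\ge\psi_{\sigma_p,\sigma_q}(f_k)$ and $f_k\in[\sigma_q^2,\sigma_p^2]$.

Set $\mathcal I=\mathcal I_0\cup\{p\}$ and $\mathcal I'=\mathcal I_0\cup\{q\}$. The constraint $\sum f_j=\varphi$ says that $f_k=\sigma_p^2-2(\ell-J_{\mathcal I})$. So this exchange covers $\ell$, and $g_0(\ell)\ge\pi_{\mathcal I,\mathcal I'}(\ell)$. ∎

When $r<d$, formula (9) fails immediately above $\bar J$. To see this, let $W$ have columns $\sqrt{\sigma_i}\,u_i$ for $i<k$, followed by $\sqrt\tau\,u_d$, and form $S^T$ likewise. Then $J=\bar J+\tau^2/2$ and $\|\nabla J\|_F^2=2\tau^3$. Thus $g_0(\bar J+\epsilon)=O(\epsilon^{3/2})$, whereas the parabolas have simple zeros.

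**Corollary 3.1.** Assume $\sigma_k>\sigma_d$.

(a) If $\sigma_k>\sigma_{k+1}$, then $g_0(\ell)=4(\ell-J^*)(J^\dagger-\ell)/(\sigma_k+\sigma_{k+1})$ for $\ell\in[J^*,J^\dagger]$.

(b) Let $J'<J''\le\bar J$ be consecutive values among the $J_{\mathcal I}$. Let $\gamma$ be the least value of $\sigma_p-\sigma_q$ over exchanges covering $[J',J'']$. Along gradient flow on $\mathcal M_0$, while $J'<J<J''$,

$$\frac{d}{dt}\log\frac{J-J'}{J''-J}\le-2\gamma .$$

In particular, for $0<\epsilon<(J''-J')/2$, the loss falls from $J''-\epsilon$ to $J'+\epsilon$ in time at most $\gamma^{-1}\log\big((J''-J')/\epsilon\big)$.

*Proof.* (a) For $\ell<J^\dagger$, a covering exchange has $\mathcal I=[1:k]$. With $\delta=2(\ell-J^*)$, its parabola equals $\delta(\sigma_p^2-\sigma_q^2-\delta)/(\sigma_p+\sigma_q)$. This is nondecreasing in $\sigma_p$ and nonincreasing in $\sigma_q$, so it is least for $(p,q)=(k,k+1)$. At $J^\dagger$ both sides vanish.

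(b) An exchange covering $\ell\in(J',J'')$ covers all of $[J',J'']$. Hence

$$\pi_{\mathcal I,\mathcal I'}(\ell)=2(\sigma_p-\sigma_q)\Big(\frac1{\ell-J_{\mathcal I}}+\frac1{J_{\mathcal I'}-\ell}\Big)^{-1}\ge2\gamma\Big(\frac1{\ell-J'}+\frac1{J''-\ell}\Big)^{-1}.$$

Combine this with $\dot J\le-g_0(J)$ and integrate. ∎

Part (b) makes precise, in this range, the role of singular value gaps anticipated by Valavi et al. [2020a]. Once the loss is below a saddle value, a gap controls the whole descent toward the next critical value. The corollary does not bound the time needed to cross a saddle value from above, since a trajectory may converge to the saddle.

### 3.3 A Reference Point on Each Orbit

When $C\ne0$, the identities (6) no longer hold. We instead move along the orbit to a point where the excess loss can be bounded directly. In the rest of the paper, $\rho=\sigma_k>0$.

Minimizing the norm over an orbit is a classical way to balance it [Kempf and Ness, 1979, Helmke and Moore, 1994]. Full balancing would distort the gradient too much for a sharp bound, so we minimize over a bounded part of the orbit.

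**Lemma 3.3.** Let $\|W^TW-SS^T\|_2\le c$, and let $\nu\ge1$ solve $\rho(\nu-\nu^{-1})=c$. There exist symmetric $k\times k$ matrices $N$ and $M$, with $\nu^{-1}\preceq N\preceq\nu$, such that the Gram matrices $A'=W'^TW'$ and $B'=S'S'^T$ of $(W',S')=(WN^{-1/2},N^{1/2}S)$ satisfy

$$A'\preceq M,\qquad B'\preceq M,\qquad \|M-\rho\|_F^2\le\langle A'-\rho,\,B'-\rho\rangle. \tag{11}$$

*Proof.* Let $A=W^TW$ and $B=SS^T$. If $c=0$, take $N=I$ and $M=A$. Otherwise $\nu>1$. Let $N$ minimize $\operatorname{tr}(AN^{-1}+BN)$ over the compact convex set $\nu^{-1}\preceq N\preceq\nu$.

(i) The gradient at $N$ is $\Gamma=B-N^{-1}AN^{-1}$. Write $\Gamma=\Gamma_+-\Gamma_-$ for its positive and negative parts. First-order optimality says that $N$ minimizes

$$\tilde N\mapsto\langle\Gamma_+,\tilde N-\nu^{-1}\rangle+\langle\Gamma_-,\nu-\tilde N\rangle$$

over the same set. Both terms are nonnegative, and they can vanish simultaneously because $\Gamma_+\Gamma_-=0$. Hence $N\Gamma_+=\nu^{-1}\Gamma_+$ and $N\Gamma_-=\nu\Gamma_-$.

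Set $P=\nu\Gamma_-$ and $Q=\nu^{-1}\Gamma_+$. Then $A'-B'=-N^{1/2}\Gamma N^{1/2}=P-Q$, with $P,Q\succeq0$ and $PQ=0$. Define $M=A'+Q=B'+P$. This gives the first two conditions in (11).

(ii) Let $x$ be a unit vector in the range of $P$. Then $Nx=\nu x$ and $x^TB'x\le x^TA'x=x^TMx$. So

$$c\ge x^T(A-B)x=\nu\,x^TA'x-\nu^{-1}x^TB'x\ge(\nu-\nu^{-1})\,x^TMx .$$

Thus $x^TMx\le\rho$. Applying the same argument to $B-A$ gives $x^TMx\le\rho$ for unit vectors in the range of $Q$. Therefore $\langle M-\rho,P+Q\rangle\le0$, and

$$\langle A'-\rho,B'-\rho\rangle=\|M-\rho\|_F^2-\langle M-\rho,P+Q\rangle\ge\|M-\rho\|_F^2. \qquad∎$$

At such a point, the excess loss is bounded by a weighted squared norm of the gradient. The weight is a resolvent, as in the eigenvalue bounds of Kato [1949] and Lehmann [1963].

**Lemma 3.4.** Let $\|R\|_2<\rho$. Suppose the Gram matrices $A=W^TW$ and $B=SS^T$ satisfy (11), in place of $A'$ and $B'$, for some symmetric $M$. Then

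$$2(J-J^*)\le\big\langle\hat RZ,\,(\rho-\hat R)^{-1}\hat RZ\big\rangle. \tag{12}$$

*Proof.* (i) Let $U=[u_1,\dots,u_k]$, $V=[v_1,\dots,v_k]$ and $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_k)-\rho\succeq0$. Set

$$\Phi=\frac1{\sqrt2}\begin{bmatrix}U\\V\end{bmatrix},\qquad G=\frac{U^TW+V^TS^T}2,\qquad H=\frac{U^TW-V^TS^T}2 .$$

Direct expansion gives $\Phi^TZ=\sqrt2\,G$, together with

$$G^TG+H^TH\preceq\tfrac12(A+B)\preceq M,\qquad 0\prec\Phi^T(\rho-\hat R)\Phi=GG^T-HH^T-\Lambda .$$

So $G$ is invertible, and $\Xi=G^{-1}\Lambda G^{-T}$ satisfies $0\preceq\Xi\prec I$.

For $\Omega\succ0$ we have $\Omega^{-1}\succeq\Phi(\Phi^T\Omega\Phi)^{-1}\Phi^T$, since multiplying the right side by $\Omega^{1/2}$ on both sides yields an orthogonal projection. Taking $\Omega=\rho-\hat R$ gives

$$Z^T(\rho-\hat R)^{-1}Z\succeq2G^T(GG^T-\Lambda)^{-1}G=2(I-\Xi)^{-1}. \tag{13}$$

(ii) The matrix $\Lambda=G\Xi G^T$ has the same eigenvalues as $\Xi^{1/2}G^TG\,\Xi^{1/2}\preceq\Xi^{1/2}M\,\Xi^{1/2}$. Hence

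$$\operatorname{tr}\Lambda\le\operatorname{tr}(\Xi M),\qquad \operatorname{tr}(\Lambda^2)\le\operatorname{tr}(\Xi M\Xi M)\le\operatorname{tr}(\Xi^2M^2).$$

Also $\sum_{i\le k}(\sigma_i^2+\rho^2)=\operatorname{tr}(\Lambda^2+2\rho\Lambda+2\rho^2)$. Combining these facts with (13),

$$\begin{aligned}&\rho^2\operatorname{tr}\big(Z^T(\rho-\hat R)^{-1}Z\big)+\|M-\rho\|_F^2-\sum_{i\le k}(\sigma_i^2+\rho^2)\\&\quad\ge\operatorname{tr}\big[(I-\Xi^2)M^2-2\rho(I+\Xi)M+\rho^2(I+\Xi)(I-\Xi)^{-1}\big]\\&\quad=\big\|(I-\Xi^2)^{1/2}\big(M-\rho(I-\Xi)^{-1}\big)\big\|_F^2\ \ge\ 0.\end{aligned} \tag{14}$$

(iii) Since $\hat R(\rho-\hat R)^{-1}\hat R=\rho^2(\rho-\hat R)^{-1}-\rho-\hat R$, the right side of (12) equals

$$\rho^2\operatorname{tr}\big(Z^T(\rho-\hat R)^{-1}Z\big)-\rho\operatorname{tr}(A+B)-2\langle R,WS\rangle .$$

By (11), $\|M-\rho\|_F^2\le\|WS\|_F^2-\rho\operatorname{tr}(A+B)+k\rho^2$. So by (14), the last display is at least

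$$\sum_{i\le k}\sigma_i^2-\|WS\|_F^2-2\langle R,WS\rangle=\sum_{i\le k}\sigma_i^2-\|X\|_F^2+\|R\|_F^2=2(J-J^*). \qquad∎$$

### 3.4 The Manifolds $W^TW-SS^T=C$

We now transport (12) back along the orbit. For $c\ge0$ define

$$h_c(\sigma)=\sqrt{\sigma^2+c^2/4}.$$

**Theorem 3.2.** If $\|W^TW-SS^T\|_2\le c$ and $\|X-WS\|_2<\sigma_k$, then

$$\|\nabla J(W,S)\|_F^2\ge2\big[h_c(\sigma_k)-h_c(\|X-WS\|_2)\big]\big(J(W,S)-J^*\big). \tag{15}$$

*Proof.* Let $\mu=h_c(\rho)-h_c(\|R\|_2)>0$. Take $N$ and $(W',S')$ from Lemma 3.3, and form $Z'$ from $(W',S')$. The residual is unchanged, so Lemma 3.4 gives

$$2(J-J^*)\le\big\langle\hat RZ',(\rho-\hat R)^{-1}\hat RZ'\big\rangle. \tag{16}$$

Let $x$ be an eigenvector of $N$ with eigenvalue $t\in[\nu^{-1},\nu]$, and let $D_t=\operatorname{diag}(t^{1/2}I_m,t^{-1/2}I_n)$. Then $\hat RZ'x=D_t\hat RZx$. With $\delta=\rho(t-t^{-1})/2$, we have $|\delta|\le c/2$ and

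$$D_t^{-1}(\rho-\hat R)D_t^{-1}=\sqrt{\rho^2+\delta^2}-\begin{bmatrix}\delta&R\\R^T&-\delta\end{bmatrix}.$$

The square of the block matrix is $\hat R^2+\delta^2$. So the least eigenvalue of the left side is at least $\sqrt{\rho^2+\delta^2}-\sqrt{\|R\|_2^2+\delta^2}$. This is nonincreasing in $|\delta|$ and hence at least $\mu$. Inverting gives $D_t(\rho-\hat R)^{-1}D_t\preceq\mu^{-1}$, and therefore

$$(\hat RZ'x)^T(\rho-\hat R)^{-1}(\hat RZ'x)\le\mu^{-1}\|\hat RZx\|^2 .$$

Sum over an orthonormal eigenbasis of $N$, and apply (16) and (1). ∎

The next result measures how close (15) is to equality on each manifold.

**Theorem 3.3.** Let $k<d$ and $\sigma_k>\sigma_{k+1}$. For any symmetric $C$, set $c=\|C\|_2$ and $h_i=h_c(\sigma_i)$. For $J^*<\ell\le J^\dagger$, let $\eta=\sqrt{h_{k+1}^2+2(\ell-J^*)}\in(h_{k+1},h_k]$. Then

$$2(h_k-\eta)\ \le\ \frac{g_C(\ell)}{\ell-J^*}\ \le\ \frac{2\eta}{\eta+h_{k+1}}\cdot2(h_k-\eta). \tag{17}$$

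*Proof.* (i) By (2), $h_c(\|R\|_2)\le\eta$ at level $\ell$. For $\ell<J^\dagger$ the lower bound follows from Theorem 3.2. At $J^\dagger$ it is trivial.

(ii) Using the orthogonal action, we may assume $C=\operatorname{diag}(c_1,\dots,c_k)$ with $|c_k|=c$. For $j<k$, let the $j$-th columns of $W$ and $S^T$ be $\alpha_ju_j$ and $\beta_jv_j$, where $\alpha_j\beta_j=\sigma_j$ and $\alpha_j^2-\beta_j^2=c_j$. Set

$$\delta=\frac{c_k}2,\qquad\theta_k=\frac{h_k-\eta}{h_k-h_{k+1}},\qquad\theta_{k+1}=1-\theta_k .$$

With sums over $i\in\{k,k+1\}$, take the last columns to be

$$w=\sum_i\sqrt{\theta_i(h_i+\delta)}\;u_i,\qquad s=\sum_i\sqrt{\theta_i(h_i-\delta)}\;v_i. \tag{18}$$

Let $\bar h=\sum_i\theta_ih_i=h_k+h_{k+1}-\eta$. Then $\|w\|^2=\bar h+\delta$ and $\|s\|^2=\bar h-\delta$, so $(W,S)\in\mathcal M_C$. Using $\sigma_i^2=h_i^2-\delta^2$,

$$2(J-J^*)=\sigma_k^2-2w^TXs+\|w\|^2\|s\|^2=h_k^2-2\sum_i\theta_ih_i^2+\bar h^2=\eta^2-h_{k+1}^2 .$$

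Thus $J=\ell$. The only components of $\hat RZ$ that can be nonzero are

$$u_i^TRs=(h_i-\bar h)\,u_i^Tw,\qquad v_i^TR^Tw=(h_i-\bar h)\,v_i^Ts,\qquad i\in\{k,k+1\}. \tag{19}$$

Hence

$$\|\nabla J\|_F^2=2\sum_i\theta_ih_i(h_i-\bar h)^2=2\eta(h_k-\eta)(\eta-h_{k+1}).$$

Dividing by $\ell-J^*$ gives the upper bound. ∎

The factor $2\eta/(\eta+h_{k+1})$ in (17) is at most two. It tends to one as $\ell\downarrow J^*$ and as $c\to\infty$.

The construction also shows that Theorem 3.2 is optimal in two senses when $k<d$. First, if $\sigma_k>\sigma_{k+1}$, the radius $\sigma_k$ cannot be enlarged on any $\mathcal M_C$ while keeping a positive constant. At $\ell=J^\dagger$, (18) is a non-optimal critical point with $\|R\|_2=\sigma_k$.

Second, fix $C$ and $0<e<\sigma_k$, take $\eta=h_c(e)$, and let $\sigma_{k+1}\uparrow e$. By (2), the points (18) have $\|R\|_2\le e$, and their ratio $\|\nabla J\|_F^2/(J-J^*)$ tends to $2[h_c(\sigma_k)-h_c(e)]$. So no larger constant depending only on $C$, $\sigma_k$ and $e$ is valid on $\mathcal M_C\cap\{\|R\|_2\le e\}$.

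To apply (15) along a trajectory, we need the spectral norm of the residual to be nonincreasing. A related contraction of the residual is used by Ye and Du [2021].

**Corollary 3.2.** Let $(W_0,S_0)\in\mathcal M_C$ have residual $R_0$ with $\|R_0\|_2<\sigma_k$. Write $\varepsilon_t=J(W_t,S_t)-J^*$ and $\mu_c=h_c(\sigma_k)-h_c(\|R_0\|_2)$.

(a) Let $c=\|C\|_2$ and $\gamma_c=h_c(\sigma_k)-h_c(\sigma_{k+1})$. Along gradient flow,

$$\varepsilon_t\le\varepsilon_0\exp(-2\mu_ct)\qquad\text{and}\qquad\varepsilon_t\le\varepsilon_0\exp\big(-2\gamma_ct+2\sqrt{2\varepsilon_0}/\mu_c\big).$$

If $k<d$, the exponent $2\gamma_c$ is attained by a trajectory in $\mathcal M_C$.

(b) Let the step size $\zeta>0$ and $c=\|C\|_2+2\zeta\varepsilon_0$ satisfy $\zeta(8\sigma_1+4c)\le1$. Then gradient descent with step size $\zeta$ satisfies $\varepsilon_t\le(1-\zeta\mu_c)^t\varepsilon_0$.

*Proof.* (a) We have $\dot R=-WW^TR-RS^TS$. So $R_t=\Phi_tR_0\Psi_t$, where $\dot\Phi=-WW^T\Phi$, $\dot\Psi=-\Psi S^TS$, and both start at the identity. These matrices are contractions, so $\|R_t\|_2\le\|R_0\|_2$. Theorem 3.2 now gives the first bound.

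By (2) and the first bound,

$$h_c(\|R_t\|_2)\le h_c(\sigma_{k+1})+\sqrt{2\varepsilon_0}\exp(-\mu_ct).$$

Substituting this into (15) and integrating gives the second bound.

By (19), gradient flow preserves the family (18), on which it reads $\dot\theta_i=2(h_i-\bar h)\theta_i$. Starting with $0<\theta_k<1$, we have $\eta\to h_{k+1}$, and hence $-\dot\varepsilon_t/\varepsilon_t\to2\gamma_c$.

(b) Let $C_t=W_t^TW_t-S_tS_t^T$. We show by induction that

$$\|R_t\|_2\le\|R_0\|_2,\qquad\|C_t\|_2\le c-2\zeta\varepsilon_t .$$

Assume these hold at $(W,S)$. Set $\beta=2\sigma_1+c$ and $e=\|R\|_2$. We may assume $e>0$, since otherwise the iteration is stationary. A top eigenvector of $W^TW$ shows that $\|W\|_2^2(\|W\|_2^2-c)\le\|WS\|_2^2\le4\sigma_1^2$. Hence $\|W\|_2^2\le\beta$, and likewise $\|S\|_2^2\le\beta$.

Let $P=\operatorname{diag}(WW^T,S^TS)$ and $D=e-\hat R$, so that $0\preceq D\preceq2e$ and $DPD\preceq2e\beta D$. The next residual satisfies

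$$\hat R_+=\hat R-\zeta(P\hat R+\hat RP)-\zeta^2\hat R\,\widehat{WS}\,\hat R .$$

We have $\widehat{WS}\succeq-P$ and $e(P\hat R+\hat RP)=e^2P+\hat RP\hat R-DPD$. Therefore

$$e-\hat R_+\succeq(1-2\zeta\beta)D+\zeta eP+(\zeta/e-\zeta^2)\hat RP\hat R\succeq0 .$$

Thus $\|R_+\|_2\le e$. The same argument applies to every shorter step.

Along the step, both factors have spectral norm at most $(1+\zeta e)\sqrt\beta\le\frac98\sqrt\beta$. At any point,

$$D^2J[(G,H)]=\|GS+WH\|_F^2-2\langle R,GH\rangle\le\big(\|W\|_2^2+\|S\|_2^2+\|R\|_2\big)\|(G,H)\|_F^2 .$$

So the Hessian is at most $4\beta\le1/\zeta$ along the step, and $\varepsilon_{t+1}\le\varepsilon_t-\frac\zeta2\|\nabla J\|_F^2$. Finally, $C_{t+1}-C_t=\zeta^2(SR^TRS^T-W^TRR^TW)$ has norm at most $\zeta^2\|\nabla J\|_F^2\le2\zeta(\varepsilon_t-\varepsilon_{t+1})$. This closes the induction, and Theorem 3.2 gives $\varepsilon_{t+1}\le(1-\zeta\mu_c)\varepsilon_t$. ∎

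## 4 Conclusion

We have quantified how flat matrix factorization can be between its lower critical values when $k\le\operatorname{rank}(X)$. On $\mathcal M_0$, at each level up to $\bar J$, a flattest point fits $k-1$ singular components exactly and divides its last column between two others. This gives an exact formula for the least gradient norm, and shows that singular value gaps control the descent between consecutive critical values in that range.

On the region $\|X-WS\|_2<\sigma_k$, imbalance enters the optimal constant only through the substitution $\sigma\mapsto\sqrt{\sigma^2+\|C\|_2^2/4}$. We have not determined $g_0$ above $\bar J$. For $C\ne0$ we have determined $g_C$ only up to the lowest saddle value, and there only within the factor in (17).
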